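# Minimax Calibration of Survival Prediction Sets When Censoring Depends on a Marker History Seen Only at Poisson Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

History-aware conformal methods correct for right censoring by assuming that the recorded covariates explain dropout. We study calibration among survivors when dropout is instead driven by a latent marker trajectory, measured with possible error at on the order of $K$ random visits per person. Given the trajectory, the visits are assumed to form a Poisson process of bounded intensity that is independent of censoring. Neither the trajectory nor the bounded event time is modeled.

Suppose the cumulative censoring hazard lies in a bounded, finite-dimensional linear class of polynomial functionals of the latent history, of degree $m$. For $m\le3$ we calibrate any fixed, continuously distributed score from $n$ subjects with expected coverage error $O(n^{-1/2}+(nK)^{-1/4})$. For $m\ge4$ this rate persists if $K\ge(\log n)^\gamma$ with $\gamma>1-4/m$. If $K=(\log n)^{\gamma+o(1)}$ with $\gamma\le1-4/m$, the error is at most $n^{-1/\{m(1-\gamma)\}+o(1)}$. A class with at most three parameters shows that no method improves these rates, apart from the $o(1)$ terms. In that class, weighting on the recorded history can undercover by order $K^{-1/2}$ even with infinite data. A sieve version of our procedure is consistent for every hazard with a known bound that depends only on the past intensity of the visits and their measurements.

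## 1 Introduction

A prediction set for a patient's remaining lifetime is useful only if its stated coverage can be trusted. Wang et al. (2026) introduced History-Aware Prediction Sets (HAPS), which use the covariates collected up to a decision time and target coverage among those still alive. HAPS removes censoring bias by inverse probability of censoring weighting (IPCW). It therefore needs the censoring hazard to be a function of the recorded history, a requirement that its authors list among the method's limitations.

A clinical record, however, is a handful of noisy measurements, often taken because the patient felt unwell. Dropout may respond to the underlying state, including what happened between visits. Then the censoring weight is not a function of the data, even if the censoring mechanism is known. The usual remedy is a joint model for the trajectory and the event time, which gives up the model-agnostic character of conformal prediction.

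We ask how accurately coverage can be calibrated in this setting without such a model. We take the visits to be conditionally Poisson, with an intensity that may depend on the latent state. We then determine the worst-case calibration rate over finite-dimensional polynomial hazard classes. It depends on the sample size $n$, the visit frequency $K$, and the degree $m$ of the cumulative censoring hazard in the latent history:

| Regime | Minimax coverage error |
|---|---|
| $m\le3$, any $K\ge1$ | of order $n^{-1/2}+(nK)^{-1/4}$ |
| $m\ge4$, $K\ge(\log n)^\gamma$, $\gamma>1-4/m$ | of order $n^{-1/2}+(nK)^{-1/4}$ |
| $m\ge4$, $K=(\log n)^{\gamma+o(1)}$, $0\le\gamma\le1-4/m$ | $n^{-1/\{m(1-\gamma)\}+o(1)}$ |

The upper bounds hold for every bounded finite-dimensional linear class of degree $m$ and every continuously distributed score. The lower bounds hold for one explicit class and score. With a bounded expected number of visits, the exponent is $1/\max(4,m)$. In the worst case, the root-$n$ rate requires on the order of $n$ visits per person.

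The procedure has two parts. First, earlier visits serve as instruments for later dropout. The resulting linear equation may be badly ill-posed for the hazard, but it always controls the cumulative hazard, which is all that IPCW needs. Second, we estimate the weight from subsets of visits and hide those visits from the predictor. This lets one record serve for both prediction and censoring adjustment.

### 1.1 Related work

**Conformal prediction under censoring.** Candès et al. (2023), Sesia and Svetnik (2025), and Farina et al. (2025) adjust for censoring with baseline covariates. Wang et al. (2026) adjust with a recorded history, and Carvisiglia et al. (2026) study intervals at landmark times. We adopt the coverage target and the calibration inequality of Wang et al., which build on IPCW (Robins and Rotnitzky, 1992).

**Censoring driven by unobserved variables.** Shared-parameter and joint models specify the form of the latent trajectory (Wu and Carroll, 1988; Wulfsohn and Tsiatis, 1997; Tsiatis and Davidian, 2001). Wang, Qin and Chiang (2001) allow censoring to depend on a frailty that scales a Poisson process. Cao et al. (2015) estimate Cox coefficients from sparse covariates by kernel weighting. Aue et al. (2026) obtain near-minimax rates under outcome-dependent dropout for Gauss–Markov trajectories.

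The closest nonparametric approaches are proximal survival analysis (Ying, 2022) and the longitudinal self-censoring model (Díaz, 2026). They assume completeness and a range condition, respectively. We assume neither, and our lower bounds show the cost of doing without such conditions. We are not aware of earlier minimax rates for this problem with an unrestricted trajectory.

**Techniques taken from elsewhere.** The law of a conditionally Poisson process determines the law of its intensity (Last and Penrose, 2017, Ch. 13). This classical fact explains why identification is possible, but it gives no rate. For $m=1$, our weight is a version of the Poisson estimator used for diffusions (Beskos et al., 2006). The positivity of our moment matrix parallels a property of temporal-difference learning (Tsitsiklis and Van Roy, 1997). We also use the effective dimension of Caponnetto and De Vito (2007), and the pairing of polynomial approximation with moment matching (Lepski et al., 1999; Cai and Low, 2011).

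## 2 Problem setup and assumptions

Let $T\in(0,1]$ be the event time and $C$ the censoring time, and put $X=\min(T,C)$ and $\Delta=\mathbf 1(T<C)$. Let $\bar Z_t$ be the history of any covariates observed without gaps, such as baseline covariates.

A *visit* is a pair $(t,y)$ of a time and a measurement, or mark, in a compact metric space $\mathcal Y$. The *latent history* is a random measure $\xi(dt,dy)=\xi_t(dy)\,dt$ carried by $[0,T]\times\mathcal Y$. The mass of $\xi_t$ is the patient's propensity to visit at time $t$. Its normalization is the distribution of what such a visit would record.

Write $\xi^t$ for the restriction of $\xi$ to times up to $t$, and $\omega=(T,\bar Z_T,\xi)$. Let $N$ be the set of visits, and $N_t$ the set of those up to time $t$. We observe $n\ge2$ independent copies of $(X,\Delta,\bar Z_X,N_X)$.

**Prediction target and coverage criterion.** Fix $\tau\in[0,1)$ and $\alpha\in(0,1)$, and let $H_\tau=(\bar Z_\tau,N_\tau)$. A score $R(H_\tau,t)\in(0,1]$, fitted on separate data and treated as fixed, defines the nested sets
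$$\mathcal C_\theta(H_\tau)=\{t>\tau:R(H_\tau,t)\le\theta\},\qquad\theta\in[0,1].$$
Their survivor-conditional coverage is $\operatorname{cov}(\theta)=\mathbb P\{T\in\mathcal C_\theta(H_\tau)\mid T>\tau\}$. We seek $\hat\theta$ such that $\operatorname{cov}(\hat\theta)$, the coverage given the data, is close to $1-\alpha$. With $s_\tau=\mathbb P(T>\tau)>0$ and
$$U_\theta(N)=\mathbf 1(T>\tau)\big[\mathbf 1\{R(\bar Z_\tau,N_\tau,T)\le\theta\}-(1-\alpha)\big],$$
we have $\Psi(\theta):=\mathbb E\,U_\theta(N)=s_\tau\{\operatorname{cov}(\theta)-(1-\alpha)\}$.

**Assumption 2.1 (Poisson visits).** There are known $K\ge1$ and $\mu\ge1$ such that $\xi_t(\mathcal Y)\le\mu$ and, given $(\omega,C)$, the set $N$ is a Poisson process with intensity $K\xi$.

The intensity is unknown and may depend on the patient's health. The number $K$ only fixes its scale. Trajectories may be non-Markov or discontinuous, and their dependence on $T$ is arbitrary.

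**Assumption 2.2 (Censoring given the latent history).** For $t\le T$, $\mathbb P(C>t\mid\omega)=e^{-\Lambda_t}$, where $\Lambda_t=\int_0^t\lambda_s\,ds$. The hazard $\lambda_s$ is a measurable function of $(s,\xi^s)$ with values in $[0,\bar\lambda]$, and $\bar\lambda$ is known.

Since $\xi^t$ determines $\xi_t$ for almost every $t$, the hazard may depend on the current unrecorded value of the marker.

**Remark 2.3.** Gap-free covariates with values in a compact set can be made part of $\xi$. The analyst appends *artificial visits* at rate $K$, with mark $Z_t$ placed in a separate part $\mathcal Y_0$ of the mark space. Then $\xi_t(\mathcal Y_0)=1$ for $t<T$. The mark can be a constant if there are no such covariates.

**Polynomial classes of hazards.** For a function $f$ of finite sets of visits, define
$$\int f\,d\Pi_t=\sum_{k\ge0}\frac1{k!}\int f(\{z_1,\dots,z_k\})\,\xi^t(dz_1)\cdots\xi^t(dz_k).$$
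A *feature map of degree $m$* is a measurable map $\phi$ from finite sets of visits to $\mathbb R^p$, with $\|\phi(S)\|\le1$ and $\phi(S)=0$ unless $1\le|S|\le m$. We allow $p=\infty$, meaning $\ell^2$.

Put $\Phi_t=\int\phi\,d\Pi_t$. Then $\Phi_0=0$, and for almost every $t$,
$$\dot\Phi_t=\iint\phi(S\cup\{(t,y)\})\,\Pi_t(dS)\,\xi_t(dy).$$
Both $\|\Phi_t\|$ and $\|\dot\Phi_t\|$ are at most $\mu e^\mu$. The working model is $\Lambda_t=\langle\beta,\Phi_t\rangle$ with $\|\beta\|\le B$. We write $A=B\mu e^\mu$, and measure misspecification by
$$\mathcal E^2=\min_{\|\beta\|\le B}\mathbb E\int_0^X\big(\lambda_t-\langle\beta,\dot\Phi_t\rangle\big)^2dt .$$

Three examples with a bounded latent marker $M_t$ illustrate the degree. In each, $f=\langle\beta,\phi\rangle$.

- Visits occur at rate $K\rho(t,M_t)$ with $\rho$ bounded away from zero, they record $M_t$, and the hazard is $\lambda(t,M_t)$. Then $m=1$ and $f=\lambda/\rho$.
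- Visits occur at rate $K$ and record $M_t+\epsilon$ with independent, identically distributed bounded errors, and the hazard is $\lambda_0(t)e^{\vartheta M_t}$. Then $m=1$ and $f(t,y)=\lambda_0(t)e^{\vartheta y}/\mathbb Ee^{\vartheta\epsilon}$.
- With the same visits and centered errors, a hazard that is a polynomial of degree $m-1$ in the exposure $\int_0^tM_s\,ds$ has degree $m$.

The case $p=\infty$ covers balls in reproducing kernel Hilbert spaces with bounded kernel.

## 3 Calibration with a latent history

### 3.1 Learning the cumulative censoring hazard

Let $t(S)$ be the time of the last visit in $S$, and let $w(t)=2-t$. From one subject's record, form
$$Q=\sum_{\substack{S,S'\subset N_X\ \text{disjoint}\\ t(S)<t(S')}}\frac{w(t(S'))\,\phi(S)\phi(S')^\top}{K^{|S|+|S'|}},\qquad b=(1-\Delta)\,w(X)\sum_{S\subset N_X}\frac{\phi(S)}{K^{|S|}} .$$

**Lemma 3.1.** Under Assumptions 2.1 and 2.2, for all $\beta$ and $\mathbf d$, with $D_t=\langle\mathbf d,\Phi_t\rangle$,
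$$\mathbb E\{\mathbf d^\top(b-Q\beta)\}=\mathbb E\int_0^Xw(t)D_t\big(\lambda_t-\langle\beta,\dot\Phi_t\rangle\big)dt,\tag{1}$$
$$\mathbb E(\mathbf d^\top Q\mathbf d)=\tfrac12\,\mathbb E\Big\{w(X)D_X^2+\int_0^XD_t^2\,dt\Big\}.\tag{2}$$

By (1), a correct $\beta$ solves $\mathbb E(Q\beta-b)=0$. By (2), any two solutions give the same cumulative hazard up to time $X$, even when $\mathbb EQ$ is singular. This identity takes the place of a completeness assumption. The proof is in Appendix A.

### 3.2 Weighting a record that is also used for prediction

Let $g(x)=\sum_{j=0}^Jg_jx^j$ be a polynomial that approximates $e^x$. With $f=\langle\beta,\phi\rangle$, define
$$F(\theta;\beta)=\Delta\sum_{j=0}^Jg_j\sum_{\substack{S_1,\dots,S_j\subset N_X\\ \text{disjoint}}}\Big\{\prod_{l=1}^j\frac{f(S_l)}{K^{|S_l|}}\Big\}\,U_\theta\big(N_X\setminus(S_1\cup\dots\cup S_j)\big).$$
The inner sum runs over ordered tuples. In each term, the visits that enter the weight are removed before the score is evaluated.

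**Lemma 3.2.** Under Assumption 2.1,
$$\mathbb E\{F(\theta;\beta)\mid\omega,C\}=\Delta\,g(\langle\beta,\Phi_T\rangle)\,\mathbb E\{U_\theta(N)\mid\omega\}.$$

For $m=1$, $f\ge0$ and the full exponential series, the construction is simple. The subject receives the weight $\Delta\prod_{z\in N_X}\{1+f(z)/K\}$. The score is averaged over records in which each visit $z$ is hidden with probability $f(z)/\{K+f(z)\}$.

> **Algorithm 1: Latent-history calibration**
>
> **Input:** the data, $\alpha$, $\tau$, the score $R$, the features $\phi$, the radius $B$, and the polynomial $g$.
>
> 1. Split the subjects into two halves.
> 2. On the first half, compute the averages $\bar Q$ and $\bar b$. Find $\hat\beta$ with $\|\hat\beta\|\le B$ and $(\bar Q+\nu I)\hat\beta=\bar b$, where $\nu\ge0$, and $\nu=0$ unless $\|\hat\beta\|=B$.
> 3. On the second half, compute the average $\Psi_n(\theta)$ of $F(\theta;\hat\beta)$.
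> 4. Let $\hat\theta=\inf\{\theta:\Psi_n(\theta)\ge0\}$, or $\hat\theta=1$ if this set is empty.
>
> **Output:** the set $\mathcal C_{\hat\theta}(H_\tau)$ for a new individual.

Step 2 always has a solution (Appendix B), and any measurable choice may be used.

### 3.3 Survivor-conditional coverage

Suppose that the polynomial satisfies
$$|g(x)-e^y|\le\delta+L|x-y|\qquad\text{for }|x|\le A,\ 0\le y\le\bar\lambda,\tag{3}$$
and define
$$\varepsilon_n=\min\{(p/n)^{1/2},n^{-1/4}\}+(nK)^{-1/4},\qquad v=\sum_{j=0}^J|g_j|A^j(1+mj/K)^{mj/2}.$$

**Theorem 3.3.** Under Assumptions 2.1 and 2.2 and condition (3), there is a constant $\kappa$ depending only on $(B,\mu)$ such that
$$\mathbb E\{1-\alpha-\operatorname{cov}(\hat\theta)\}_+\le s_\tau^{-1}\Big\{\delta+7L\mathcal E+\kappa\Big(L\varepsilon_n+\frac v{\sqrt n}\Big)\Big\}.$$
If $\operatorname{cov}$ is continuous, the same bound holds for $\mathbb E|\operatorname{cov}(\hat\theta)-(1-\alpha)|$.

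The four terms come from approximating the exponential, approximating the hazard, learning the hazard, and calibrating. No eigenvalue of $\mathbb EQ$ appears. Markov's inequality turns the bound into a guarantee that holds with high probability over the data, the form used by Wang et al. (2026).

Polynomial classes are rich enough to reach every hazard allowed by Assumption 2.2.

**Theorem 3.4.** Fix $K$, $\mu$ and $\bar\lambda$, and suppose artificial visits are appended as in Remark 2.3. There is a deterministic sequence of inputs $(\phi_n,B_n,g_n)$ such that $\mathbb E\{1-\alpha-\operatorname{cov}(\hat\theta)\}_+\to0$ for every law satisfying Assumptions 2.1 and 2.2 and every score. If $\operatorname{cov}$ is continuous, then $\mathbb E|\operatorname{cov}(\hat\theta)-(1-\alpha)|\to0$.

Both theorems are proved in Appendix B.

## 4 Minimax rates

Fix $\phi$, $B$, $\mu$, $\tau$ and the score. Let $\mathcal P$ be the set of laws that satisfy Assumptions 2.1 and 2.2 with $\bar\lambda=A$, $\mathcal E=0$, $s_\tau\ge1/2$, and $\operatorname{cov}$ continuous. The risk of a calibration rule is
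$$\mathcal R(\hat\theta)=\sup_{\mathcal P}\mathbb E|\operatorname{cov}(\hat\theta)-(1-\alpha)|.$$
The visit frequency $K\ge1$ may vary with $n$.

**Upper bounds.** We take $g$ to be a Taylor polynomial of $e^x$, with the degree specified in Appendix C.

**Theorem 4.1.** Let $\phi$ have degree $m$ and let $\gamma\in[0,1]$. Algorithm 1 satisfies the following bounds as $n\to\infty$.

(a) If $m(1-\gamma)<4$ and $K\ge(\log n)^\gamma$, then $\mathcal R(\hat\theta)=O\{n^{-1/2}+(nK)^{-1/4}\}$ when $p<\infty$, and $\mathcal R(\hat\theta)=O(n^{-1/4})$ when $p=\infty$.

(b) If $m(1-\gamma)\ge4$ and $K=(\log n)^{\gamma+o(1)}$, then $\mathcal R(\hat\theta)\le n^{-1/\{m(1-\gamma)\}+o(1)}$.

**Lower bounds.** Consider binary marks $\mathcal Y=\{-1,1\}$, with $\tau=1/2$, $\mu=B=2$, and the score $R=2t-1$ for $t>1/2$. Let $\phi(\{(t,y)\})=(1,y,0)/\sqrt2$. If $m\ge2$, let $\phi(S)=(0,0,\prod_{(t,y)\in S}y)$ for $|S|=m$. Let $\phi$ vanish on all other sets. We call this the *binary class*.

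**Theorem 4.2.** In the binary class, with the infimum taken over all calibration rules, the following hold.

(a) There is $c>0$, depending only on $\alpha$, such that $\inf\mathcal R\ge c\{n^{-1/2}+(nK)^{-1/4}\}$ for all $n$ and $K$.

(b) If $m(1-\gamma)\ge4$ and $K=(\log n)^{\gamma+o(1)}$ with $\gamma\ge0$, then $\inf\mathcal R\ge n^{-1/\{m(1-\gamma)\}-o(1)}$.

The two parts have different causes. In (a), a latent trait shifts both the measurements and the hazard by a small amount $a$. Its effect on dropout moves the coverage by order $a$, but leaves a trace of only $a^2\sqrt K$ in each record. In (b), the hazard is known. The difficulty is that the weight $e^{\Lambda_T}$ involves high powers of the trait, which only unusually long records reveal.

**Weighting on the recorded history.** Let $G^{\rm rec}$ be the censoring survival function built from the true censoring hazard given the recorded history. The population version of HAPS with these weights selects the root $\theta^{\rm rec}$ of $\mathbb E\{\Delta U_\theta(N_X)/G^{\rm rec}(X)\}$.

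**Proposition 4.3.** There is $c>0$, depending only on $\alpha$, such that for every $K\ge1$ some law in the binary class with $m=1$ has $\operatorname{cov}(\theta^{\rm rec})\le1-\alpha-cK^{-1/2}$.

This deficit does not decrease with $n$, whereas Algorithm 1 has error $O\{n^{-1/2}+(nK)^{-1/4}\}$ on the same class. The lower bounds and the proposition are proved in Appendix D.

## 5 Discussion

When censoring depends on a latent history sampled at Poisson visits, coverage among survivors can be calibrated at a polynomial rate, provided the cumulative hazard lies in a bounded class of fixed degree. No model for the trajectory or the event time is needed. The lower bound in Theorem 4.2(a) also shows that, without further restrictions, frequent visits are a slow route to root-$n$ accuracy.

Several questions remain open. We have not determined the $n^{o(1)}$ factor in the sparse, high-degree regime. Nor do we know the sharp rate for infinite-dimensional classes when $K$ grows. The finite-sample behavior of the procedure also needs study, as this paper contains no experiments.

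**Limitations.** Assumption 2.1 excludes visit intensities that respond to earlier randomly timed measurements. It also excludes censoring that responds to those measurements rather than to the latent state. Our model therefore does not contain the model of Wang et al. (2026) when their assumption is applied to the randomly timed record.

Theorem 3.4 gives pointwise consistency only. The lower bounds concern calibration within a given nested family. The constants grow quickly with $B$ and $\mu$, and the sum defining $F$ can be expensive to evaluate when $m>1$.

## Appendix A. Proofs for the estimating functions

Given $(\omega,C)$, the record $N_X$ is Poisson with finite diffuse intensity $K\xi^X$. Write $\mathbb E^\circ$ for this conditional expectation. We use two standard facts (Last and Penrose, 2017, Chs. 4 and 18).

*Multivariate Mecke equation.* If $h$ is bounded, measurable, and zero whenever some $|S_l|>m$, then
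$$\mathbb E^\circ\sum_{\substack{S_1,\dots,S_j\subset N_X\\ \text{disjoint}}}\frac{h(S_1,\dots,S_j,N_X\setminus\bigcup_lS_l)}{K^{\sum_l|S_l|}}=\int\mathbb E^\circ h(S_1,\dots,S_j,N_X)\prod_{l=1}^j\Pi_X(dS_l).\tag{4}$$

*Poincaré inequality.* If $W(N_X)$ is square integrable, then
$$\mathbb E^\circ\|W-\mathbb E^\circ W\|^2\le K\int\mathbb E^\circ\|W(N_X\cup\{z\})-W(N_X)\|^2\,\xi^X(dz).\tag{5}$$
The scalar inequality extends to vectors and to Hilbert–Schmidt matrices by summing over coordinates.

**Proof of Lemma 3.1.** Apply (4) with $j=2$ and $j=1$. Tied visit times are null, and integrating $\phi(S)$ over $t(S)<t(S')$ gives $\Phi_{t(S')}$. Hence
$$Q^\circ:=\mathbb E^\circ Q=\int_0^Xw(t)\Phi_t\dot\Phi_t^\top dt,\qquad b^\circ:=\mathbb E^\circ b=(1-\Delta)w(X)\Phi_X .$$
By Assumption 2.2,
$$\mathbb E(b^\circ\mid\omega)=\int_0^Tw(t)\Phi_t\lambda_te^{-\Lambda_t}dt=\mathbb E\Big\{\int_0^Xw(t)\Phi_t\lambda_t\,dt\ \Big|\ \omega\Big\},$$
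which proves (1). Since $D_0=0$ and $w'=-1$, integration by parts gives
$$\mathbf d^\top Q^\circ\mathbf d=\int_0^Xw\,D\,dD=\mathbf d^\top P\mathbf d,\qquad P:=\tfrac12w(X)\Phi_X\Phi_X^\top+\tfrac12\int_0^X\Phi_t\Phi_t^\top dt.\tag{6}$$
Taking expectations proves (2). ∎

**Proof of Lemma 3.2.** On $\{\Delta=1\}$ we have $X=T$ and $N_X=N$. By (4), the $j$th inner sum in $F$ has conditional expectation $(\int f\,d\Pi_T)^j\,\mathbb E\{U_\theta(N)\mid\omega\}$. Finally, $\int f\,d\Pi_T=\langle\beta,\Phi_T\rangle$. ∎

## Appendix B. Proofs for the coverage guarantees

In this appendix, $\kappa$ denotes constants that depend only on $(B,\mu)$. Bars denote averages over the first half of the sample.

**Existence of $\hat\beta$.** The vector $\bar b$ and the range of $\bar Q$ lie in the finite-dimensional span of the observed feature vectors. On the ball of radius $B$ in that span, consider the map that sends $\beta$ to the projection of $\beta-(\bar Q\beta-\bar b)$ onto the ball. By Brouwer's theorem it has a fixed point, and any fixed point satisfies Step 2.

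Every solution of Step 2 has $\bar b-\bar Q\hat\beta=\nu\hat\beta$, and therefore
$$(\hat\beta-\beta)^\top(\bar b-\bar Q\hat\beta)\ge0\qquad\text{for all }\|\beta\|\le B.\tag{7}$$

Theorem 3.3 rests on the next two lemmas.

**Lemma B.1.** For a new subject independent of $\hat\beta$,
$$\big[\mathbb E\{\Delta(\langle\hat\beta,\Phi_T\rangle-\Lambda_T)^2\}\big]^{1/2}\le7\mathcal E+\kappa\varepsilon_n.$$

*Proof.* Let $\beta^*$ attain the minimum defining $\mathcal E$. Put
$$\mathbf d=\hat\beta-\beta^*,\qquad\Sigma=\mathbb EP,\qquad q=\mathbf d^\top\Sigma\mathbf d,\qquad\zeta=b^\circ-Q^\circ\beta^*,$$
and let $V=\|\bar b-\bar b^\circ\|+B\|\bar Q-\bar Q^\circ\|_F$. By (6) and (7), $\mathbf d^\top\bar P\mathbf d\le\mathbf d^\top\bar\zeta+\|\mathbf d\|V$. Since $\|\mathbf d\|\le2B$,
$$q\le2BV+\mathbf d^\top\mathbb E\zeta+\big\{\mathbf d^\top(\Sigma-\bar P)\mathbf d+\mathbf d^\top(\bar\zeta-\mathbb E\zeta)\big\}.\tag{8}$$
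We bound the three terms in turn.

*Noise from the visits.* Adding a visit $z$ to $N_X$ creates only those terms of $Q$ that contain $z$. Among them, at most $2^k|N_X|^{k-1}/(k-1)!$ have $|S|+|S'|=k$, and each of these has norm at most $2K^{-k}$. So $Q$ changes by at most $4K^{-1}e^{2|N_X|/K}$ in Frobenius norm. The same bound holds for $b$. Also, since $K\ge1$,
$$\mathbb E^\circ e^{4|N_X|/K}\le\exp\{K\mu(e^{4/K}-1)\}\le\exp(\mu e^4).$$
By (5), the conditional variances of $Q$ and $b$ are at most $\kappa/K$. Independence across subjects gives $\mathbb EV^2\le\kappa/(nK)$.

*Misspecification.* By (1), (2), the bound $w\le2$, and the Cauchy–Schwarz inequality, $\mathbf d^\top\mathbb E\zeta\le2(2q)^{1/2}\mathcal E$.

*Noise from the latent histories.* Let $r=\min(p/n,n^{-1/2})$ and $\Sigma_r=\Sigma+rI$. The term in braces in (8) is at most $\|\Sigma_r^{1/2}\mathbf d\|\,Y\le(q^{1/2}+2Br^{1/2})Y$, where
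$$Y=2B\|\Sigma_r^{-1/2}(\bar P-\Sigma)\|_F+\|\Sigma_r^{-1/2}(\bar\zeta-\mathbb E\zeta)\|.$$
The matrix $P$ is positive semidefinite with trace at most $\kappa$, so $P^2\preceq\kappa P$. For any vector $x$, using $|\langle\beta^*,\dot\Phi_t\rangle|\le A$,
$$(x^\top\zeta)^2\le2w(X)^2\langle x,\Phi_X\rangle^2+8A^2\int_0^X\langle x,\Phi_t\rangle^2dt\le\kappa\,x^\top Px.$$
Thus $\zeta\zeta^\top\preceq\kappa P$ as well. Consequently
$$\mathbb EY^2\le\frac\kappa n\operatorname{tr}(\Sigma_r^{-1}\Sigma)\le\frac\kappa n\min(p,1/r)\le\kappa r.$$

*Conclusion.* Substitute these bounds into (8), and use $q^{1/2}Y\le q/4+Y^2$ and $(8q)^{1/2}\mathcal E\le q/4+8\mathcal E^2$. This gives
$$q\le16\mathcal E^2+2Y^2+4Br^{1/2}Y+4BV,$$
so $\mathbb Eq\le16\mathcal E^2+\kappa\varepsilon_n^2$.

For the new subject, (6) and $w\ge1$ give $\mathbb E(\Delta\langle\mathbf d,\Phi_T\rangle^2\mid\hat\beta)\le2q$. The Cauchy–Schwarz inequality gives $\mathbb E\{\Delta(\langle\beta^*,\Phi_T\rangle-\Lambda_T)^2\}\le\mathcal E^2$. The lemma follows from the triangle inequality, because $\sqrt{32}+1<7$. ∎

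**Lemma B.2.** $\ \mathbb E\sup_\theta|\Psi_n(\theta)-\mathbb E\{F(\theta;\hat\beta)\mid\hat\beta\}|\le\kappa v/\sqrt n$.

*Proof.* Condition on $\hat\beta$. Let $M=|N_X|$, and write $(M)_k$ for the falling factorial. The absolute values of the coefficients multiplying $U_\theta$ in $F$ sum to at most
$$\bar F=\sum_{j=0}^J|g_j|B^j\sum_{k_1,\dots,k_j=1}^m\frac{(M)_k}{K^k\,k_1!\cdots k_j!},\qquad k=k_1+\dots+k_j.$$
A Poisson variable with mean $x\le K\mu$ satisfies
$$\mathbb E\{(M)_k^2\}=\sum_{i=0}^k\binom ki^2i!\,x^{2k-i}\le x^k(x+k)^k\le(K\mu)^{2k}(1+k/K)^k.$$
Since $k\le mj$ and $Be^\mu\le A$, Minkowski's inequality gives $\|\bar F\|_2\le v$.

Separate the positive and negative coefficients to write
$$F(\theta;\hat\beta)=F^+_\theta-F^-_\theta-(1-\alpha)(F^+_1-F^-_1),$$
where $0\le F_\theta^\pm\le\bar F$ and both families are nondecreasing in $\theta$.

Fix a sign and $x\in(0,1]$. Partition $[0,1]$ into at most $1+x^{-2}$ intervals, on each of which $\mathbb E(F_\theta^\pm)^2$ varies by at most $x^2v^2$. The infimum and supremum of $F^\pm_\theta$ over one such interval form a bracket of $L^2$ size at most $xv$, because $(u-l)^2\le u^2-l^2$ for $0\le l\le u$.

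The expected supremum of an empirical process is at most a universal multiple of its bracketing entropy integral, taken up to the $L^2$ norm of an envelope (van der Vaart, 1998, Corollary 19.35). Here that integral is at most a universal multiple of $v$. ∎

**Proof of Theorem 3.3.** Since $\mathbb P(\Delta=1\mid\omega)=e^{-\Lambda_T}$, we have
$$\Psi(\theta)=\mathbb E\big[\Delta e^{\Lambda_T}\mathbb E\{U_\theta(N)\mid\omega\}\big].$$
Also $|U_\theta|\le1$ and $|\langle\hat\beta,\Phi_T\rangle|\le A$. Lemma 3.2 and (3) therefore give
$$\sup_\theta\big|\mathbb E\{F(\theta;\hat\beta)\mid\hat\beta\}-\Psi(\theta)\big|\le\delta+L\,\mathbb E\big\{\Delta|\langle\hat\beta,\Phi_T\rangle-\Lambda_T|\ \big|\ \hat\beta\big\}.$$
Let $E_n=\sup_\theta|\Psi_n(\theta)-\Psi(\theta)|$. By Lemmas B.1 and B.2,
$$\mathbb EE_n\le\delta+7L\mathcal E+\kappa(L\varepsilon_n+v/\sqrt n).$$

The function $\Psi_n$ is a right-continuous step function. If the set in Step 4 is nonempty, then $\Psi_n(\hat\theta)\ge0$, and so $\Psi(\hat\theta)\ge-E_n$. If it is empty, then $\Psi(\hat\theta)=\alpha s_\tau>0$. This proves the first claim.

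For every $\theta<\hat\theta$ we have $\Psi_n(\theta)<0$, and hence $\Psi(\theta)\le E_n$. Also $\Psi(0)<0$. If $\operatorname{cov}$ is continuous, it follows that $\Psi(\hat\theta)\le E_n$, which proves the second claim. ∎

**Proof of Theorem 3.4.** Let $\mathcal M$ be the set of measures on $[0,1]\times\mathcal Y$ with mass at most $\mu$. It is compact and metrizable in the weak topology. Choose a countable dense set of continuous functions on $[0,1]\times\mathcal Y$, and consider the countably many monomials
$$(t,\eta)\longmapsto t^l\prod_{i=1}^k\int\psi_i\,d\eta,\qquad k,l\ge0,$$
with each $\psi_i$ in that set. Their span is an algebra that contains the constants and separates points of $[0,1]\times\mathcal M$. By the Stone–Weierstrass theorem it is dense among continuous functions. It is therefore dense in $L^2$ of the finite Borel measure $\mathcal B\mapsto\mathbb E\int_0^X\mathbf 1\{(t,\xi^t)\in\mathcal B\}dt$.

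Each monomial, evaluated at $(t,\xi^t)$ for $t<T$, is the time derivative of $\int f\,d\Pi_t$ for a bounded $f$. Indeed, take $f(S)=0$ unless $|S|=k+1$ and the last visit in $S$ is artificial. In that case take
$$f(S)=t(S)^l\sum\prod_{i=1}^k\psi_i(z_i),$$
where the sum is over the orderings $(z_1,\dots,z_k)$ of the other visits. The claim follows from the formula for $\dot\Phi_t$ and $\xi_t(\mathcal Y_0)=1$.

Enumerate these functions as $f_1,f_2,\dots$, and put $a_j=1+\sum_{i\le j}\|f_i\|_\infty$. At stage $j$, use $\phi=(f_1,\dots,f_j)/a_j$ and $B=ja_j$. By the density just shown and Assumption 2.2, the misspecification $\mathcal E_j$ tends to zero for every law.

At stage $j$, choose $g$ within $1/j$ of $\exp\{\min(x,\bar\lambda)\}$ on $[-A,A]$. Then (3) holds with $\delta=1/j$ and $L=e^{\bar\lambda}$. The bound of Theorem 3.3 is at most
$$s_\tau^{-1}\big(1/j+7e^{\bar\lambda}\mathcal E_j+\kappa_jn^{-1/4}\big),$$
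where $\kappa_j$ depends on neither the law nor the score. Let $j=j_n\to\infty$ slowly enough that $\kappa_{j_n}n^{-1/4}\to0$. ∎

## Appendix C. Proof of the upper rates

**Proof of Theorem 4.1.** Take $g_j=1/j!$ for $j\le J$. Then (3) holds with $L=e^A$ and $\delta=e^AA^{J+1}/(J+1)!$. Since $\mathcal E=0$, Theorem 3.3 gives
$$\mathcal R(\hat\theta)=O(\varepsilon_n+\delta+v/\sqrt n).$$
It remains to choose $J$.

*Frequent visits.* Suppose $K\ge\log n$, and let $J$ be the least integer with $J!\ge n$. Then $J=O(\log n/\log\log n)$, so $\delta\le n^{-1+o(1)}$. Moreover $mJ/K$ is bounded, so $v=O(1)$. Hence $\mathcal R(\hat\theta)=O(\varepsilon_n)$.

*Sparse visits.* Suppose $K\ge(\log n)^{\gamma-o(1)}$, and put $m_*=\max\{m(1-\gamma),3\}$. Let $J$ be the least integer with $J!\ge n^{1/m_*}$. Then
$$J=(1+o(1))\frac{\log n}{m_*\log\log n},\qquad\delta\le n^{-1/m_*+o(1)}.$$
For $1\le j\le J$, the bound $j!\ge(j/e)^j$ shows that the $j$th term of $v$ is at most
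$$\big\{eA(1+mj/K)^{m/2}/j\big\}^j .$$
The quantity in braces is at most a constant times $\max(1,j^{m/2-1}K^{-m/2})$. Since $J\le\log n$ for large $n$, it is at most $(\log n)^{m_*/2-1+o(1)}$, uniformly in $j\le J$. As $m_*/2>1$,
$$v\le(J+1)(\log n)^{(m_*/2-1+o(1))J}=n^{1/2-1/m_*+o(1)}.$$
Therefore $\mathcal R(\hat\theta)=O(\varepsilon_n)+n^{-1/m_*+o(1)}$.

For part (a), use the first choice when $K\ge\log n$ and the second otherwise. In the second case $m_*<4$, so $n^{-1/m_*+o(1)}=o\{(nK)^{-1/4}\}$. For part (b), use the second choice. Then $m_*=m(1-\gamma)\ge4$ and $\varepsilon_n=O(n^{-1/4})$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 A common construction

Each subject has a latent trait $u\in[-1/2,1/2]$. Visits and censoring occur only on $[0,1/2]$, which we parametrize by $s=2t\in[0,1]$. On this scale, visits arrive at rate $K$, and their marks are independent signs with mean $u$.

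The trait is a function of $\xi^t$ for every $t>0$. The coordinates of $\Phi$ are $s/\sqrt2$, $su/\sqrt2$ and, for $m\ge2$, $(su)^m/m!$. The binary class therefore contains the cumulative hazards
$$s,\qquad s(1+u),\qquad\text{and, for }m\ge2,\quad s+(su)^m/m!.$$
Let $\mathbb E_*$ denote expectation for a record with fair marks. Relative to that law, a record with trait $u$ has likelihood ratio $\ell_u=\prod(1+uy)$, the product being over its marks.

Given $u$, let $2T-1$ have density $1+h(u)\psi$ on $(0,1]$, where $|h|\le1$. Here $\psi=\alpha$ on $(0,1-\alpha]$ and $\psi=-(1-\alpha)$ on $(1-\alpha,1]$. Then $s_\tau=1$ and
$$\operatorname{cov}(\theta)=\theta+\Gamma(\theta)\,\mathbb Eh(u),\qquad\Gamma(\theta)=\int_0^\theta\psi.$$
The function $\Gamma$ is 1-Lipschitz, and $\Gamma(1-\alpha)=\alpha(1-\alpha)$.

**Lemma D.1.** Let $P_0$ and $P_1$ be laws of this form with $\mathbb E_0h=0$ and $\mathbb E_1h=\bar h>0$. Suppose the laws of one observation satisfy $\chi^2(P_1\|P_0)\le1/n$. Then $\inf\mathcal R\ge\alpha(1-\alpha)\bar h/12$.

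*Proof.* If $|\theta-(1-\alpha)|>\alpha(1-\alpha)/2$, the coverage error under $P_0$ exceeds $\alpha(1-\alpha)/2$. Otherwise $\Gamma(\theta)\ge\alpha(1-\alpha)/2$, and the two coverages differ by at least $\bar h\alpha(1-\alpha)/2$. In both cases the two absolute errors sum to at least $\bar h\alpha(1-\alpha)/2$.

The $n$-fold products have $\chi^2$ divergence at most $e-1$, and hence total variation distance at most $\sqrt{e-1}/2<2/3$. Integrating against their common part shows that the two risks sum to at least $\bar h\alpha(1-\alpha)/6$. ∎

### D.2 Proof of Theorem 4.2(a)

For the term $n^{-1/2}$, take $u=0$ and $\Lambda=s$, and compare $h=0$ with $h=n^{-1/2}$. The divergence is at most $n^{-1}\int\psi^2\le1/n$, so Lemma D.1 applies.

For the term $(nK)^{-1/4}$, let $u\in\{-a,a\}$ with $a\le1/2$, and let $h(u)=\operatorname{sign}(u)$. Define two laws.

- Under $P_0$, the trait is uniform and $\Lambda=s$.
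- Under $P_1$, the trait has probabilities $e^u/(2\cosh a)$ and $\Lambda=s(1+u)$.

Then $\mathbb E_0h=0$ and $\mathbb E_1h=\tanh a$.

For an uncensored subject, the factor $e^u$ cancels against the probability of remaining uncensored. The likelihood ratio of $P_1$ to $P_0$ is thus $1/\cosh a=1+O(a^2)$.

For a subject censored at $s$, let $\varrho_s=(\ell_a-\ell_{-a})/(\ell_a+\ell_{-a})$, computed from the record up to $s$. This is the posterior mean of $\operatorname{sign}(u)$ under $P_0$. The likelihood ratio is
$$\frac{\mathbb E_0\{(1+u)e^{u(1-s)}\mid\text{record up to }s\}}{\cosh a}=1+(2-s)\,a\varrho_s+O(a^2),$$
with a universal implied constant. Moreover,
$$\mathbb E_0\varrho_s^2=\mathbb E_*\frac{(\ell_a-\ell_{-a})^2}{2(\ell_a+\ell_{-a})}\le\mathbb E_*\big(\sqrt{\ell_a}-\sqrt{\ell_{-a}}\big)^2=2\big\{1-e^{-Ks(1-\sqrt{1-a^2})}\big\}\le2Ka^2.\tag{9}$$
Under $P_0$, censoring is independent of the record. Hence $\chi^2(P_1\|P_0)=O(Ka^4+a^4)=O(Ka^4)$.

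Choose $a=c_0(nK)^{-1/4}$, with $c_0$ a small universal constant, and apply Lemma D.1. The larger of the two lower bounds is at least half their sum. ∎

### D.3 Proof of Theorem 4.2(b)

Here $m\ge4$ and $\gamma<1$. Fix $\epsilon>0$. Let $k=mJ$ be the least multiple of $m$ that exceeds
$$\frac{(1+\epsilon)\log n}{(1-\gamma)\log\log n}.$$
Put $u_i=i/(2k)$, and define the signed measure
$$\sigma=2^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\delta_{u_i}.$$
Its total variation measure $|\sigma|$ is a probability measure on $[0,1/2]$. Integration against $\sigma$ takes a $k$th finite difference, so it annihilates polynomials of degree less than $k$.

Let $\varphi(u)=\exp(u^m/m!)$ and $z=\int\varphi\,d|\sigma|\in[1,e]$. Under both laws, take $\Lambda=s+(su)^m/m!$, and give $u$ the distribution $\varphi\,d|\sigma|/z$. Set $h=0$ under $P_0$, and $h(u_i)=(-1)^{k-i}$ under $P_1$.

*The observed laws are close.* They agree on censored observations. On uncensored observations, the factor $\varphi(u)$ cancels against the probability $e^{-1}/\varphi(u)$ of remaining uncensored. Take as reference measure the law of a record with fair marks times Lebesgue measure for $2T-1$. The density of $P_0$ is then $(ez)^{-1}\int\ell_u\,d|\sigma|$, and that of $P_1-P_0$ is $(ez)^{-1}\psi\int\ell_u\,d\sigma$.

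We have $\ell_u\ge2^{-|N|}$ and $\mathbb E_*(2^{|N|}\ell_u\ell_{u'})=e^{K+2Kuu'}$. Therefore
$$\chi^2(P_1\|P_0)\le\mathbb E_*\Big\{2^{|N|}\Big(\int\ell_u\,d\sigma\Big)^2\Big\}=e^K\sum_{l\ge k}\frac{(2K)^l}{l!}\Big(\int u^l\,d\sigma\Big)^2.$$
Since $|\int u^ld\sigma|\le2^{-l}$,
$$\chi^2(P_1\|P_0)\le e^K\sum_{l\ge k}\frac{(K/2)^l}{l!}\le e^{2K}(eK/k)^k.$$
Now $e^{2K}=n^{o(1)}$ and $\log\{k/(eK)\}=(1-\gamma+o(1))\log\log n$. The divergence is thus at most $n^{-1-\epsilon+o(1)}$, which is below $1/n$ for large $n$.

*The coverages differ.* By the mean value theorem for finite differences,
$$\mathbb E_1h=z^{-1}\int\varphi\,d\sigma=z^{-1}(4k)^{-k}\varphi^{(k)}(\tilde u)$$
for some $\tilde u\in[0,1/2]$. All Taylor coefficients of $\varphi$ are nonnegative, so
$$\varphi^{(k)}(\tilde u)\ge\varphi^{(k)}(0)=\frac{k!}{(m!)^JJ!}.$$
Using $k!\ge(k/e)^k$, $J!\le J^J$ and $k=o(\log n)$, we obtain
$$\mathbb E_1h\ge\frac1{e\,(4e)^k(m!)^JJ^J}=n^{-(1+\epsilon)/\{m(1-\gamma)\}+o(1)}.$$
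Apply Lemma D.1 and let $\epsilon\downarrow0$. ∎

### D.4 Proof of Proposition 4.3

Use the law $P_1$ of Section D.2, now with $h(u)=-\operatorname{sign}(u)$ and $a=c_0K^{-1/2}$. Then $\mathbb Eh=-\tanh a$.

Given the record up to $s$ and no censoring by $s$, the posterior of $u$ is proportional to $e^{u(1-s)}\ell_u$. The censoring hazard given the recorded history is therefore $1+\hat u_s$, where
$$\hat u_s=a\tanh\{a(1-s)+\operatorname{artanh}\varrho_s\},\qquad|\hat u_s|\le a(a+|\varrho_s|).$$
The law of $u$ under $P_1$ has density at most $e^a$ relative to its law under $P_0$. By (9), $\mathbb E|\hat u_s|=O(a^2\sqrt K)$.

Given $(u,N,T)$, the weight $\Delta/G^{\rm rec}(X)$ has conditional mean
$$W=\exp\Big\{\int_0^1(\hat u_s-u)\,ds\Big\}=1-u+\int_0^1\hat u_s\,ds+O(a^2).$$
Since $uh(u)=-a$,
$$\mathbb E(Wh)=-\tanh a+a+O(a^2\sqrt K)=O(c_0a),\qquad\mathbb EW=1+O(a).$$
Put $h^{\rm rec}=\mathbb E(Wh)/\mathbb EW$, so that $h^{\rm rec}=O(c_0a)$. The weighted estimating function equals
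$$\mathbb EW\,\{\theta-(1-\alpha)+h^{\rm rec}\Gamma(\theta)\},$$
which is strictly increasing in $\theta$. At its root,
$$\operatorname{cov}(\theta^{\rm rec})=1-\alpha-(\tanh a+h^{\rm rec})\,\Gamma(\theta^{\rm rec}),\qquad|\theta^{\rm rec}-(1-\alpha)|\le|h^{\rm rec}|.$$
Choose $c_0$ small enough, depending only on $\alpha$, that $\tanh a+h^{\rm rec}\ge a/2$ and $\Gamma(\theta^{\rm rec})\ge\alpha(1-\alpha)/2$. The coverage deficit is then at least $\alpha(1-\alpha)c_0K^{-1/2}/4$. ∎
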